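# Exact Asymptotics and Sharp Thresholds for Compressed Sensing with Random Expanders under Poisson Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the limiting reconstruction error of Poisson likelihood decoding when the sensing matrix comes from a random left-regular graph, the standard construction of an expander. The signal is nonnegative, exactly $k$-sparse, of bounded dynamic range, and independent of the graph. The numbers of detectors and photons are both proportional to $k\log(n/k)$, with $k\to\infty$ and $\log(n/k)\gg\log\log n$. We show that separable convex decoders satisfying mild growth conditions are governed by a convex problem for a single detector, in which all columns outside the support are replaced by one entropy constraint. For the likelihood, this gives the exact relative $\ell_1$ error and an explicit necessary and sufficient condition for it to vanish, even though a typical detector records only a bounded number of photons. The error of nonnegative least squares never vanishes in this regime. For sources of equal intensity we also find the sharp threshold of the best decoder in the class, and show that it is strictly better than that of the likelihood.

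## I. Introduction

A photon-limited compressive system distributes the light from $n$ locations over $m\ll n$ detectors. It observes $y\sim\mathrm{Poisson}(\Phi x)$, where $\Phi$ is nonnegative and its columns sum to at most one. A designer needs to know how many detectors and photons a practical decoder requires, and what the decoder returns when it has fewer.

Dense sensing matrices perform poorly under these constraints [3], [4]. Jafarpour, Willett, Raginsky and Calderbank [1] proposed using normalized adjacency matrices of expanders of left degree $d$. Using the RIP-1 property [10], they bounded the risk of a penalized likelihood search over a discrete set of candidates, and the bounds were refined in [2]. Their experiments use a convex $\ell_1$-penalized likelihood, which those bounds do not cover. The experiments in [1] also run up to $kd=1.6m$, where the required expansion is impossible.

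Later analyses of sparse Poisson inverse problems [4]–[6] give rates up to constants or logarithmic factors. For Gaussian matrices much more is known, including sharp thresholds [7] and exact errors of convex decoders [8], [9]. Those methods rely on the Gaussian design. Here a typical detector sees a bounded number of sources and photons, and to our knowledge no exact error formula was available.

We obtain such a formula for random left-regular graphs, in the regime

$$
k\to\infty,\qquad \frac{\log(n/k)}{\log\log n}\to\infty,\qquad \frac{kd}{m}\to c,\qquad \frac{\log(n/k)}{d}\to r, \tag{1}
$$

where $c,r\in(0,\infty)$. Thus $m\sim k\log(n/k)/(cr)$, and a larger $r$ means fewer detectors. The signal is fixed independently of the graph and has exactly $k$ nonzero entries. After division by $d$, these lie in a fixed compact subset of $(0,\infty)$ and have limiting distribution $\pi$.

Let $\Lambda$ be the sum of a Poisson$(c)$ number of independent draws from $\pi$, and let $Y\sim\mathrm{Poisson}(\Lambda)$. We prove the following, with all limits in probability.

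- **Exact error.** The relative $\ell_1$ error of nonnegative maximum likelihood converges to a constant given by a convex problem for one detector (Theorem V.2). An $\ell_1$ penalty only rescales this estimate.

- **Sharp threshold.** That constant is zero if and only if
$$
r\le r_{\rm ML}:=\max_{t>0}\Big\{t-\log \mathbb E\exp\big(\Lambda(e^{t/\Lambda}-1)\big)\Big\}, \tag{2}
$$
where the exponent is read as $0$ when $\Lambda=0$.

- **Squared error.** Nonnegative least squares, with any fixed $\ell_1$ penalty, has relative error bounded away from zero for all $c,r,\pi$ (Theorem V.4).

- **The best convex decoder.** Suppose $\pi=\delta_s$, let $Y'\sim\mathrm{Poisson}(s)$ be independent of $Y$, and put
$$
r_{\rm cvx}:=\mathrm{KL}\big(\mathrm{law}(Y+Y')\,\|\,\mathrm{law}(Y)\big). \tag{3}
$$
For $r<r_{\rm cvx}$, an explicit convex decoder has vanishing error. For $r>r_{\rm cvx}$, every separable convex decoder in the class of Definition III.1 assigns a vanishing fraction of the signal's flux to the true support. Moreover $r_{\rm ML}<r_{\rm cvx}$ (Theorem V.5).

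All four statements follow from one limit theorem, Theorem IV.3. The idea that a convex hull of many random points resembles a sublevel set of a large-deviation rate function is due to Dyer, Füredi and McDiarmid [11]. We use a version that holds for $e^{o(m)}$ test vectors at once, each with $o(k)$ exceptional columns. This is enough because the decoder has essentially only $e^{o(m)}$ choices on the true support.

For Gaussian designs, it is known that the likelihood need not be the best loss [12] and that convex methods face barriers of their own [13]. The quantity (3) is the error exponent for testing one column at a time, as in separate decoding for group testing [14].

## II. The Geometry of Random Expander Graphs

**Definition II.1 (Random left-regular graph).** Each of $n$ variable nodes sends $d$ edges to independent, uniformly chosen nodes among $m$ check nodes. Let $A_{ji}$ count the edges from $i$ to $j$, and set $\Phi=A/d$. The neighborhood of a set $D$ of variable nodes is $\mathcal N(D)$.

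We have $\|\Phi u\|_1=\|u\|_1$ for $u\succeq0$. The scaling (1) is assumed throughout, logarithms are natural, and "with high probability" means with probability tending to one.

**Definition II.2 (Entropy cone).** For an integrable random variable $b\ge0$, let
$$
\mathrm{Ent}(b)=\mathbb E[b\log b]-\mathbb Eb\,\log\mathbb Eb .
$$
We write $b\in\mathcal K$ if $\mathrm{Ent}(b)\le r\,\mathbb Eb$.

The Gibbs variational principle states that, whenever $\mathbb Ee^f<\infty$,

$$
\mathbb E[bf]-\mathbb Eb\,\log\mathbb Ee^{f}\le\mathrm{Ent}(b), \tag{4}
$$

and that $\mathrm{Ent}(b)$ is the supremum of the left side over bounded $f$. The functional $\mathrm{Ent}$ is positively homogeneous and subadditive, and conditional expectation does not increase it. Hence $\mathcal K$ is a convex cone closed under conditional expectations. By strict convexity of $t\log t$, the equality $\mathrm{Ent}(b+b')=\mathrm{Ent}(b)+\mathrm{Ent}(b')<\infty$ forces $b$ and $b'$ to be multiples of one random variable.

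The next two propositions compare the cone spanned by the columns of $\Phi$ with $\mathcal K$. Both remain valid when a fixed set of $k$ columns is deleted.

**Proposition II.3 (Outer bound).** Fix $\delta>0$.

(a) Let $\mathcal T\subset\mathbb R^m$ be deterministic, with $|\mathcal T|=e^{o(m)}$. With high probability, for every $f\in\mathcal T$, fewer than $\delta k$ columns $i$ satisfy
$$
(\Phi^{\mathsf T}f)_i>r+\log\Big(\frac1m\sum_je^{f_j}\Big)+\delta .
$$

(b) There is $\epsilon>0$ such that, with high probability, for every set $R$ of at most $\epsilon m$ rows, fewer than $\delta k$ columns send more than $\delta d$ edges into $R$.

*Proof.* Among at most $n$ independent events of probability at most $p$, at least $\delta k$ occur with probability at most $(enp/(\delta k))^{\delta k}$. Recall that $n/k=e^{d(r+o(1))}$.

In (a), the exponential Markov inequality gives $p\le e^{-d(r+\delta)}$. The failure probability for one $f$ is therefore at most $e^{-(1+o(1))\delta^2kd}$. Since $kd\sim cm$, a union bound over $\mathcal T$ finishes the proof.

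In (b), we have $p\le2^d\epsilon^{\delta d}$. A union bound over $R$ gives
$$
2^m\exp\big\{\delta kd\,[\,r+\log2-\delta\log(1/\epsilon)+o(1)\,]\big\},
$$
which tends to zero for small $\epsilon$. ∎

**Proposition II.4 (Inner bound).** Let $b$ take finitely many values $h_t>0$ with probabilities $p_t>0$, and suppose $\mathrm{Ent}(b)<r\,\mathbb Eb$. Partition the rows into deterministic classes $C_t$ with $|C_t|/m\to p_t$. With high probability there is $u\succeq0$ such that $(\Phi u)_j=h_t+o(1)$, uniformly over $t$ and $j\in C_t$.

*Proof.* Put $q_t=p_th_t/\mathbb Eb$, so that $\mathrm{KL}(q\|p)=\mathrm{Ent}(b)/\mathbb Eb<r$. Choose integers $d_t$ with sum $d$ and $d_t/d\to q_t$. Select the columns that send exactly $d_t$ edges into each $C_t$.

By Stirling's formula, a column is selected with probability $e^{-d(\mathrm{KL}(q\|p)+o(1))}$. So for some $\eta>0$, the number $n'$ of selected columns is at least $ke^{\eta d}$ with high probability.

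Given the selected set, the number of its edges at a row of $C_t$ is binomial with mean $n'd_t/|C_t|=\Omega(e^{\eta d})$. By (1), this mean is much larger than $\log m$. Chernoff's bound shows that all these counts equal their means up to a factor $1+o(1)$. Give each selected column the weight $m\,\mathbb Eb/n'$. The resulting intensity on $C_t$ is $(1+o(1))\,q_t\mathbb Eb/p_t=h_t+o(1)$. ∎

## III. Convex Decoding under Poisson Noise

Let $x$ be deterministic, with support $S$ of size $k$. For $i\in S$ write $x_i=d\xi_i$, where $\xi_i\in[\xi_-,\xi_+]$ for fixed $0<\xi_-\le\xi_+<\infty$. We assume that the empirical law of the $\xi_i$ converges weakly to $\pi$. Given $\Phi$, the counts $y_j\sim\mathrm{Poisson}((\Phi x)_j)$ are independent. With $\xi\sim\pi$, the expected number of photons is
$$
\|x\|_1\sim\frac{\mathbb E\xi}{r}\,k\log(n/k).
$$

**Definition III.1 (Convex decoder).** A loss $\rho:\mathbb Z_+\times[0,\infty)\to[0,\infty]$, not depending on $n$, is *admissible* if:

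- each $\rho(y,\cdot)$ is convex, continuous as a map into $[0,\infty]$, and finite on $(0,\infty)$;
- there are $a,C>0$, and a constant $C_\epsilon$ for each $\epsilon>0$, such that

$$
\rho(y,z)\ge az-C(1+y)\quad\text{for } z\ge 0, \tag{5}
$$

$$
\rho(y,z)\le C_\epsilon(1+y+z)^2\quad\text{for }z\ge\epsilon. \tag{6}
$$

A *$\rho$-decoder* is any estimator $\hat x\succeq0$ with $F(\hat x)\le\inf_{u\succeq0}F(u)+o_P(1)$, where
$$
F(u)=\frac1m\sum_{j=1}^m\rho\big(y_j,(\Phi u)_j\big).
$$

The Poisson likelihood corresponds to
$$
\rho_{\rm ML}(y,z)=z-y+y\log(y/z),\qquad \rho_{\rm ML}(0,z)=z.
$$
It is admissible because $z/2-y\log2\le\rho_{\rm ML}(y,z)\le z+y^2/z$.

Adding a penalty $\tau\|u\|_1$ to $mF$ amounts to adding $\tau z$ to the loss. For the likelihood, this divides every minimizer by $1+\tau$. The convex decoder used in the experiments of [1] is thus a rescaled $\rho_{\rm ML}$-decoder.

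We next describe the limiting problem. Given a law $P$ on $[\xi_-,\xi_+]\times[0,\infty)$, draw $N\sim\mathrm{Poisson}(c)$ and independent *marks* $(\xi_\ell,U_\ell)\sim P$. Set

$$
\Lambda=\sum_{\ell\le N}\xi_\ell,\qquad G=\sum_{\ell\le N}U_\ell,\qquad Y\sim\mathrm{Poisson}(\Lambda)\ \text{ given $N$ and the marks}. \tag{7}
$$

This models one detector. Its true intensity is $\Lambda$, and $G$ is the intensity that the decoder attributes to the true sources.

**Definition III.2 (Single-detector problem).** A pair $(P,b)$ is *feasible* if $P$ has first marginal $\pi$, $\mathbb EU<\infty$, and $b\in\mathcal K$ is defined jointly with the variables in (7). Write $Z=G+b$, and let

$$
V=\inf_{(P,b)\ \text{feasible}}\mathbb E\,\rho(Y,Z). \tag{8}
$$

Let $\mathcal M$ be the set of all $(P,\mathbb Eb)$ arising from optimal pairs.

The choice $U=0$, $b=1$ shows that $V<\infty$.

Any two feasible pairs can be realized with the same $(N,(\xi_\ell),Y)$, and conditionally independent given these variables. We call this the *standard coupling*. Under it, convex combinations of the marks $U_\ell$ and of the variables $b$ are again feasible. In this sense (8) is a convex problem.

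## IV. Limiting Performance of Convex Decoders

For $u\succeq0$, let $P_u$ be the empirical law of $(x_i/d,u_i/d)$ over $i\in S$.

**Lemma IV.1.** Let $\mathcal U$ be a deterministic set of $e^{o(m)}$ nonnegative vectors supported on $S$, and let $f$ be bounded and measurable. Then, in probability,
$$
\max_{u\in\mathcal U}\Big|\frac1m\sum_jf\big(y_j,(\Phi u)_j\big)-\mathbb E_{P_u}f(Y,G)\Big|\to0 .
$$

*Proof.* Each of the $kd$ edges leaving $S$ hits a given row independently with probability $1/m$. By Poisson approximation, the law of $(y_j,(\Phi u)_j)$ is within $kd/m^2+|kd/m-c|$ in total variation of the law of $(Y,G)$ under $P_u$.

Generate each $y_j$ by applying the Poisson quantile function to an independent uniform variable. The row average is then a function of $kd+m$ independent variables, each of which can change it by at most $4\|f\|_\infty/m$. By McDiarmid's inequality, a fixed deviation from the mean has probability $e^{-\Omega(m)}$. Take a union bound over $\mathcal U$. ∎

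Let $N_j$ be the number of edges from $S$ to row $j$. The fourth moments of $y_j$ and $N_j$ are bounded. In particular, truncation and the lemma give $m^{-1}\sum_jy_j^2\to\mathbb EY^2$ in probability.

**Lemma IV.2.** For every admissible loss, $\inf_{u\succeq0}F(u)\le V+o_P(1)$.

*Proof.* Take a feasible pair of finite value. We simplify it in four steps, each of which increases the value by an arbitrarily small amount.

1. Replace $(U,b)$ by $((1-\epsilon)U,\,(1-\epsilon)b+\epsilon)$. Convexity controls the value. Now $b\ge\epsilon$ and $\mathrm{Ent}(b)<r\,\mathbb Eb$.
2. Truncate $U$ and $b$ at a large level $M$. The new loss is at most $\rho(Y,\epsilon)+\rho(Y,Z)$, so dominated convergence applies. The entropy inequality stays strict for large $M$.
3. Round $U$ down to a fine lattice. Since $\epsilon\le Z\le M(N+1)$, dominated convergence applies by (6).
4. Replace $b$ by $\mathbb E[b\mid Y,G]$, using Jensen's inequality. Then make it constant outside a large finite set of values of $(Y,G)$. Dominated convergence applies to both the value and the entropy.

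We now have $b=h(Y,G)$, where $h$ takes finitely many positive values and $\mathrm{Ent}(b)<r\,\mathbb Eb$. After changing $h$ on a null set, each of its values has positive probability.

Choose deterministic vectors $u$ supported on $S$, with $u_i/d$ in the finite range of $U$, such that $P_u\to P$ weakly. To do this, cut $[\xi_-,\xi_+]$ into short intervals and assign marks in the proportions prescribed by $P$. By Lemma IV.1, the level sets of $j\mapsto h(y_j,(\Phi u)_j)$ have the correct limiting proportions. They are independent of the columns outside $S$.

Proposition II.4, applied conditionally to those columns, gives $u'\succeq0$ with
$$
(\Phi(u+u'))_j=(\Phi u)_j+h\big(y_j,(\Phi u)_j\big)+o(1)
$$
uniformly in $j$. By (6), the loss in row $j$ is $O((1+y_j+N_j)^2)$. Lemma IV.1 and the fourth moment bounds now give $F(u+u')\to\mathbb E\rho(Y,G+b)$ in probability. ∎

**Theorem IV.3.** Let $\rho$ be admissible and let $\hat x$ be a $\rho$-decoder. Then $\mathcal M$ is nonempty and, in probability,
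$$
\inf_{(P,\beta)\in\mathcal M}\Big\{W_1(P_{\hat x},P)+\Big|\frac{\|\hat x_{\overline S}\|_1}{m}-\beta\Big|\Big\}\to0,
$$
where $W_1$ is the Wasserstein distance.

*Proof.* **Reduction to a deterministic statement.** Let $\mathcal F$ be a countable set that is uniformly dense in the compactly supported continuous functions on $\mathbb Z_+\times[0,\infty)$. For an integer $H$, let $\mathcal U_H$ consist of the nonnegative integer vectors supported on $S$ with $\|u\|_1\le Hm$. Then
$$
|\mathcal U_H|=\binom{k+Hm}{k}=e^{O(k\log d)}=e^{o(m)}.
$$
For $f\in\mathcal F$ and $u\in\mathcal U_H$, the test vector $(f(y_j,(\Phi u)_j))_j$ is independent of the columns outside $S$. So Proposition II.3(a) applies conditionally to those columns.

By diagonalization and the Borel–Cantelli lemma, every subsequence has a further subsequence along which the following hold almost surely:

- the conclusions of Lemma IV.1 and Proposition II.3 hold eventually, for each $f\in\mathcal F$, each $H$ and each rational tolerance;
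- $m^{-1}\sum_jy_j^2$ is bounded;
- $\limsup F(\hat x)\le V$, by Lemma IV.2.

Fix such a realization. It suffices to show that every subsequence has a further one along which $(P_{\hat x},\|\hat x_{\overline S}\|_1/m)$ converges to a point of $\mathcal M$. We pass to subsequences freely below.

**Removing $o(k)$ columns.** Let $z=\Phi\hat x$, and let $J$ be a uniformly random row. By (5), $\|\hat x\|_1=\|z\|_1\le Hm$ for some $H$. We may therefore assume that $z_J$ converges in law, and that $P_{\hat x}$ converges weakly to a law $P$ with first marginal $\pi$ and $\mathbb EU<\infty$.

Let $u\in\mathcal U_H$ be the entrywise integer part of $\hat x_S$, and put $G_j=(\Phi u)_j$. Then $P_u\to P$ weakly. By Lemma IV.1, $(y_J,G_J)$ converges in law to $(Y,G)$ under $P$.

Suppose that nonnegative variables with bounded means converge in law. If their values above $M_n$ are set to zero, with $M_n\to\infty$ slowly enough, then the means converge to the mean of the limit, and the modified variables are uniformly integrable. Apply this to $z_J$ and to the marks $\hat x_i/d$. We obtain a set $R$ of $o(m)$ rows and a set $D_1\subset S$ of $o(k)$ columns, outside which the respective variables are uniformly integrable.

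By Proposition II.3(b), there is a set $D_2$ of $o(k)$ columns such that all other columns send $o(d)$ edges into $R$, uniformly. By Proposition II.3(a) and diagonalization, there is a set $D_3$ of $o(k)$ columns such that, for each $f\in\mathcal F$,

$$
\max_{i\notin S\cup D_3}\ \sum_j\Phi_{ji}f(y_j,G_j)\le r+\log\mathbb Ee^{f(Y,G)}+o(1). \tag{9}
$$

Put $D=D_1\cup D_2\cup D_3$ and $b_j=\sum_{i\notin S\cup D}\Phi_{ji}\hat x_i$. Note that $|\mathcal N(D)|\le d|D|=o(m)$.

**The limit is feasible.** We have $b_j\le z_j$, and $\sum_{j\in R}b_j=o(m)$ by the choice of $D_2$. Hence $b_J$ is uniformly integrable. We may assume that $(y_J,G_J,b_J)$ converges in law to some $(Y,G,b')$. Multiply the inequality (9) for column $i$ by $\hat x_i/m$, sum over $i\notin S\cup D$, and pass to the limit:
$$
\mathbb E[b'f(Y,G)]\le\mathbb Eb'\,\big(r+\log\mathbb Ee^{f(Y,G)}\big).
$$
Bounded almost-everywhere approximation extends this to all bounded measurable $f$. By the variational principle, $b=\mathbb E[b'\mid Y,G]$ lies in $\mathcal K$. Thus $(P,b)$ is feasible.

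**The limit is optimal.** Rounding $\hat x_S$ removed mass at most $k=o(m)$, and the columns in $D$ affect $o(m)$ rows. So $z_J-G_J-b_J\to0$ in probability. Since $\rho$ is nonnegative and lower semicontinuous, the portmanteau theorem and Jensen's inequality give
$$
\liminf\frac1m\sum_{j\notin\mathcal N(D)}\rho(y_j,z_j)\ \ge\ \mathbb E\rho(Y,G+b')\ \ge\ \mathbb E\rho(Y,G+b)\ \ge\ V.
$$
On the remaining rows, (5) and the Cauchy–Schwarz inequality give
$$
\frac1m\sum_{j\in\mathcal N(D)}\rho(y_j,z_j)\ \ge\ \frac{a\|\hat x_D\|_1}{m}-o(1).
$$
Because $\limsup F(\hat x)\le V$, the pair $(P,b)$ is optimal and $\|\hat x_D\|_1=o(m)$.

It follows that $\|\hat x_{\overline S}\|_1/m\to\mathbb Eb$. It also follows that the marks on all of $S$ are uniformly integrable, so $P_{\hat x}\to P$ in $W_1$. ∎

The relative $\ell_1$ error associated with an optimal pair is therefore

$$
\frac{c\,\mathbb E|U-\xi|+\mathbb Eb}{c\,\mathbb E\xi}. \tag{10}
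$$

## V. Exact Errors and Sharp Thresholds

We begin with the likelihood, for which the limit is unique.

**Lemma V.1.** For $\rho=\rho_{\rm ML}$, there is a function $g\ge0$ such that every optimal pair satisfies $U=g(\xi)$ almost surely and $\mathbb Eb=c\,\mathbb E[\xi-g(\xi)]$.

*Proof.* Scaling a pair by $t>0$ changes its value by $(t-1)\mathbb EZ-\mathbb EY\log t$. An optimal pair therefore has $\mathbb EZ=\mathbb EY$, which gives $\mathbb Eb=c\,\mathbb E[\xi-U]$.

Take two optimal pairs $(U,b)$ and $(U',b')$ under the standard coupling. We show that $U=U'$ almost surely. Applied to two copies of the same pair, this also shows that $U$ is a function of $\xi$.

If $V=0$, then $Z=Y$, so $G=0$ on $\{Y=0\}$. That event has positive conditional probability given any marks. Hence $U=0$, and likewise $U'=0$.

Suppose $V>0$. The midpoint $(\bar U,\bar b)$ is optimal, and strict convexity gives $Z=Z'$ on $\{Y>0\}$. The entropy constraint is tight at $\bar b$. Otherwise a small step toward $U=0$, $b=Y$, which has zero loss, would be feasible and would lower the value.

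Tightness gives $\mathrm{Ent}(b+b')=\mathrm{Ent}(b)+\mathrm{Ent}(b')$. Thus $b=tq$ and $b'=t'q$ for some $q\ge0$ and constants $t,t'\ge0$, and
$$
G'-G=(t-t')q\quad\text{on }\{Y>0\}.
$$
If the right side vanishes almost surely on $\{Y>0\}$, restricting to $N=1$ gives $U=U'$.

Otherwise $t\ne t'$. On $\{Y>0\}$, the variables $\bar b$ and $\bar Z$ then equal functions $h$ and $\zeta$ of $N$ and the marks alone, with $h$ not almost surely zero. Choose an event $E$ of positive probability, determined by $N$ and the marks, on which $1\le N\le M$ and $1/M\le h\le\zeta\le M$ for some $M$. Define the bounded variable
$$
\eta=\mathbf 1_E\left(\frac{\mathbf 1\{Y=2\}}{\Pr[Y=2\mid\Lambda]}-\frac{\mathbf 1\{Y=1\}}{\Pr[Y=1\mid\Lambda]}\right).
$$
We have $\mathbb E\eta=\mathbb E[\eta\log\bar b]=0$, so $\mathrm{Ent}(\bar b+\epsilon\eta)=\mathrm{Ent}(\bar b)+O(\epsilon^2)$. Adding a positive constant raises the mean without raising the entropy. Hence $\bar b+\epsilon\eta+B\epsilon^2\in\mathcal K$ for a large fixed $B$ and all small $\epsilon>0$.

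Since $\partial_z\rho_{\rm ML}=1-y/z\le1$, this perturbation changes the value by at most
$$
\epsilon\,\mathbb E\big[\eta(1-Y/\bar Z)\big]+O(\epsilon^2)=-\epsilon\,\mathbb E[\mathbf 1_E/\zeta]+O(\epsilon^2).
$$
This is negative for small $\epsilon$, contradicting optimality. ∎

**Theorem V.2 (Likelihood decoding).** Assume (1) and the signal model of Section III. Let $\hat x$ be a $\rho_{\rm ML}$-decoder, and let $g$ be as in Lemma V.1. Then, in probability, $P_{\hat x}$ converges in $W_1$ to the law of $(\xi,g(\xi))$, and

$$
\frac{\|\hat x-x\|_1}{\|x\|_1}\ \to\ \mathcal E:=\frac{2\,\mathbb E(\xi-g(\xi))_+}{\mathbb E\xi}. \tag{11}
$$

The constant $r_{\rm ML}$ in (2) is positive. For fixed $c$ and $\pi$:

(a) $\mathcal E=0$ if and only if $r\le r_{\rm ML}$;

(b) $0<\mathcal E<2$ for all $r>r_{\rm ML}$ sufficiently close to $r_{\rm ML}$;

(c) $\mathcal E=2$ if $r\ge\mathrm{Ent}(Y)/\mathbb EY$.

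*Proof.* The two limits follow from Theorem IV.3, Lemma V.1 and (10). By uniqueness, $\mathcal E=0$ exactly when the *true pair* $U=\xi$, $b=0$ is optimal.

Let $W=Y/\Lambda-1$, with $W=-1$ when $\Lambda=0$, and put $K(t)=\log\mathbb Ee^{tW}$. This is finite for all $t\ge0$, because $\Lambda\ge\xi_-$ whenever $\Lambda>0$. The expression maximized in (2) is $-K(t)$. Since $K'(0)=-e^{-c}<0$ and $\Pr[W>0]>0$, the function $K$ has a unique minimizer $t_*>0$, and $r_{\rm ML}=-K(t_*)>0$.

Put $\psi(v)=v-1-\log v\ge0$. Reading the last term as zero when $Y=0$, we have
$$
\rho_{\rm ML}(Y,Z)-\rho_{\rm ML}(Y,\Lambda)=-W(Z-\Lambda)+Y\psi(Z/\Lambda).
$$
Given the marks, $W$ has mean zero on $\{N\ge1\}$, while $G=\Lambda=0$ on $\{N=0\}$. So $\mathbb E[WG]=\mathbb E[W\Lambda]=0$, and every feasible pair satisfies

$$
\mathbb E\rho_{\rm ML}(Y,Z)-\mathbb E\rho_{\rm ML}(Y,\Lambda)=-\mathbb E[Wb]+\mathbb E[Y\psi(Z/\Lambda)]. \tag{12}
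$$

By (4),

$$
t_*\mathbb E[Wb]\le\mathrm{Ent}(b)-r_{\rm ML}\mathbb Eb\le(r-r_{\rm ML})\,\mathbb Eb. \tag{13}
$$

If $r\le r_{\rm ML}$, then (12) is nonnegative, so the true pair is optimal.

Suppose $r>r_{\rm ML}$, and let $q=e^{tW-K(t)}$. Then $\mathbb Eq=1$, $\mathbb E[Wq]=K'(t)$ and $\mathrm{Ent}(q)=tK'(t)-K(t)$. For $t$ slightly above $t_*$, we get $q\in\mathcal K$ and $\mathbb E[Wq]>0$. Take $U=\xi$ and $b=\epsilon q$. Since $\psi(1+v)\le v^2/2$ for $v\ge0$ and $q$ has all moments, (12) equals $-\epsilon K'(t)+O(\epsilon^2)$. The true pair is therefore not optimal, which proves (a).

For (b), note that an optimal pair has $\mathbb Eb\le\mathbb EY$. Then (12) and (13) give
$$
\mathbb E[Y\psi(Z/\Lambda)]\le(r-r_{\rm ML})\,\mathbb EY/t_* .
$$
If $\mathcal E=2$, then $g=0$, and by conditioning we may take $Z$ to be a function of $Y$. The left side is then at least
$$
\Pr[Y=1]\,\inf_{z>0}\mathbb E[\psi(z/\Lambda)\mid Y=1].
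$$
This constant does not depend on $r$, and it is positive because $\Lambda$ is not constant given $Y=1$. This is a contradiction for $r$ close to $r_{\rm ML}$.

In (c), the pair $U=0$, $b=Y$ is feasible and has zero loss, so $g=0$. ∎

**Remark V.3.** By (a), the critical number of detectors is $k\log(n/k)/(c\,r_{\rm ML})$. Jensen's inequality gives
$$
\mathbb Ee^{tW}\ge e^{-c-t}+1-e^{-c},
$$
and the two sides agree in the limit as all intensities are scaled up. Hence $r_{\rm ML}<-\log(1-e^{-c})$, and this bound is approached in bright light.

The function $-c\log(1-e^{-c})$ has maximum $(\log2)^2$, attained at $c=\log 2$. So $k\log(n/k)/(\log2)^2$ is the infimum of the critical detector count over all loads and finite intensities. The same constant arises in group testing when items are eliminated by negative tests [15].

Vanishing error at bounded intensity is possible because of the detectors that receive no light. They make $\mathbb EW$ strictly negative, which penalizes any diffuse false background to first order. Squared error has no such effect.

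**Theorem V.4 (Least squares).** Fix $c,r,\pi$ and $\tau\ge0$, and let $\rho(y,z)=(z-y)^2+\tau z$. There is $\delta>0$ such that every $\rho$-decoder satisfies $\|\hat x-x\|_1\ge\delta\|x\|_1$ with high probability.

*Proof.* The loss is admissible. We first show that $Z=\Lambda$ is not optimal.

If $\tau>0$, replacing $\Lambda$ by $(1-\epsilon)\Lambda$ changes the value by $-\epsilon\tau\mathbb E\Lambda+O(\epsilon^2)$. If $\tau=0$, let $b=1+\eta\mathbf 1\{Y>\Lambda\}$, which lies in $\mathcal K$ for small $\eta>0$. Since $\mathbb E[b(Y-\Lambda)]>0$, the choice $Z=\Lambda+\epsilon b$ lowers the value for small $\epsilon$.

By strict convexity, any two optimal pairs have the same $Z$ under the standard coupling. So $\mathbb E|Z-\Lambda|$ is the same positive number for all of them. It is a lower bound for the numerator of (10), and Theorem IV.3 completes the proof. ∎

Finally we optimize over the loss. Let $\pi=\delta_s$ and $\nu(y)=\mathbb E[N\mid Y=y]$. Poisson size-biasing gives
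$$
\frac{\nu(y)}{c}=\frac{\Pr[Y+Y'=y]}{\Pr[Y=y]},
$$
so $\mathrm{Ent}(\nu(Y))=c\,r_{\rm cvx}$. The function $w(y)=\log(\nu(y)/c)-r_{\rm cvx}$ therefore satisfies

$$
\mathbb E[Nw(Y)]=0,\qquad \mathbb Ee^{w(Y)}=e^{-r_{\rm cvx}}. \tag{14}
$$

To check that these quantities are finite, let $\mu_y$ be the $y$th moment of a Poisson variable with mean $\alpha=ce^{-s}$. Then $\nu(y)=\mu_{y+1}/\mu_y$. We also have $\alpha\mu_y\le\mu_{y+1}\le\alpha(1+2^y\mu_y)$ and $\mu_y\ge1-e^{-\alpha}$. Hence $|\log\nu(y)|=O(1+y)$.

**Theorem V.5 (The best convex decoder).** Assume (1) and the signal model of Section III, with $\pi=\delta_s$.

(a) If $r>r_{\rm cvx}$, then for every admissible $\rho$, every $\rho$-decoder satisfies $\|\hat x_S\|_1/\|x\|_1\to0$ in probability.

(b) If $r<r_{\rm cvx}$, then for every sufficiently large fixed $M$, the loss
$$
\rho(y,z)=\big(z-y-Mw(y)\big)^2
$$
is admissible, and its decoders satisfy $\|\hat x-x\|_1/\|x\|_1\to0$ in probability.

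(c) $r_{\rm ML}<r_{\rm cvx}$ for all $c,s>0$.

*Proof.* Since $\pi$ is a point mass, the marks $U_\ell$ are independent of $(N,Y)$.

(a) Suppose that an optimal pair has $\mathbb EU>0$. Let
$$
\tilde b=\mathbb E[Z\mid Y]=\mathbb EU\cdot\nu(Y)+\mathbb E[b\mid Y].
$$
By subadditivity,
$$
\mathrm{Ent}(\tilde b)\le r_{\rm cvx}\,c\,\mathbb EU+r\,\mathbb Eb<r\,\mathbb E\tilde b .
$$
The pair with $U=0$ and background $\tilde b$ is thus feasible. By Jensen's inequality it is optimal, and $\mathbb E[\rho(Y,Z)\mid Y]=\rho(Y,\tilde b)$.

Its entropy constraint is slack, so the value of $\tilde b$ on $\{Y=0\}$ can be varied slightly within $[0,\infty)$. By convexity, that value must minimize $\rho(0,\cdot)$. Consequently $Z$ itself minimizes $\rho(0,\cdot)$ almost surely on $\{Y=0\}$.

The set of these minimizers is bounded, by (5). But $Z\ge G$, and $G$ is unbounded on $\{Y=0\}$, because $N$ is unbounded there and $\Pr[U>0]>0$. This contradiction shows that $U=0$ in every optimal pair. Now apply Theorem IV.3.

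(b) Admissibility follows from $|w(y)|=O(1+y)$. Let $W_M=w(Y)+(Y-\Lambda)/M$. By dominated convergence and (14), $\mathbb Ee^{W_M}\to e^{-r_{\rm cvx}}$ as $M\to\infty$. For large $M$, inequality (4) therefore gives $\eta>0$ such that
$$
\mathbb E[W_Mb]\le-\eta\,\mathbb Eb\quad\text{for all }b\in\mathcal K.
$$
Also $\mathbb E[W_MG]=\mathbb E[W_M\Lambda]=0$, by (14). Every feasible pair of finite value thus satisfies
$$
\begin{aligned}
\mathbb E\rho(Y,Z)-\mathbb E\rho(Y,\Lambda)&=\mathbb E(Z-\Lambda)^2-2M\,\mathbb E[W_M(Z-\Lambda)]\\
&\ge\mathbb E(Z-\Lambda)^2+2M\eta\,\mathbb Eb .
\end{aligned}
$$
An optimal pair must have $b=0$ and $G=\Lambda$. Restricting to $N=1$ gives $U=s$, and Theorem IV.3 applies.

(c) Let $W$ be as in the proof of Theorem V.2. On $\{Y\ge1\}$, Jensen's inequality is strict and gives $\mathbb E[1/N\mid Y]>1/\nu(Y)$. Hence
$$
\mathbb E[W\nu(Y)]>\frac{\mathbb EY}{s}-c=0.
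$$
The first inequality in (13), applied to $b=\nu(Y)$, yields $c\,(r_{\rm cvx}-r_{\rm ML})>0$. ∎

## VI. A Numerical Example

Take $c=\log2$, so that half of the detectors are dark, and $\pi=\delta_1$, so that each edge leaving a source carries one photon on average. Evaluating the series in (2) and (3) gives the following approximate critical values for vanishing relative error. These are values of the limiting formulas, not simulation results.

| Decoder | Critical $r$ | Detectors per $k\log(n/k)$ | Photons per $k\log(n/k)$ |
|---|---|---|---|
| Least squares | none | no constant suffices | no constant suffices |
| Poisson likelihood | 0.14 | 10 | 7.1 |
| Best convex decoder | 0.51 | 2.8 | 2.0 |

Beyond its threshold, likelihood decoding shrinks almost all of these equal sources by asymptotically the same factor $\theta=g(1)<1$. It places the missing flux outside the support, so its relative error tends to $2(1-\theta)$.

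## VII. Conclusions

For random left-regular graphs in the regime (1), separable convex decoding of sparse Poisson signals reduces to an entropy-constrained problem for one detector. This determines the limiting error of likelihood decoding and the point at which that error vanishes. It also shows that the likelihood can achieve vanishing error where squared error cannot, and it identifies the limit of all admissible convex losses for sources of equal intensity.

The results concern one signal at a time and a degree that grows like $\log(n/k)$. The loss in Theorem V.5(b) depends on $c$ and $s$. The converse in Theorem V.5(a) applies to the output of a single convex program, and does not address post-processed estimates or the nonconvex candidate search of [1].

## References

[1] S. Jafarpour, R. Willett, M. Raginsky, and R. Calderbank, "Performance bounds for expander-based compressed sensing in the presence of Poisson noise," *Proc. Asilomar Conf.*, 2009. arXiv:0911.1368.

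[2] M. Raginsky, S. Jafarpour, Z. Harmany, R. Marcia, R. Willett, and R. Calderbank, "Performance bounds for expander-based compressed sensing in Poisson noise," *IEEE Trans. Signal Process.*, 2011. arXiv:1007.2377.

[3] M. Raginsky, R. Willett, Z. Harmany, and R. Marcia, "Compressed sensing performance bounds under Poisson noise," *IEEE Trans. Signal Process.*, 2010. arXiv:0910.5146.

[4] X. Jiang, G. Raskutti, and R. Willett, "Minimax optimal rates for Poisson inverse problems with physical constraints," *IEEE Trans. Inf. Theory*, 2015. arXiv:1403.6532.

[5] M. H. Rohban, D. Motamedvaziri, and V. Saligrama, "Minimax optimal sparse signal recovery with Poisson statistics," arXiv:1501.05200.

[6] X. J. Hunt, P. Reynaud-Bouret, V. Rivoirard, L. Sansonnet, and R. Willett, "A data-dependent weighted LASSO under Poisson noise," *IEEE Trans. Inf. Theory*, 2019.

[7] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

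[8] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, 2012.

[9] C. Thrampoulidis, E. Abbasi, and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," *IEEE Trans. Inf. Theory*, 2018.

[10] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," *Proc. Allerton Conf.*, 2008.

[11] M. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures & Algorithms*, 1992.

[12] D. Bean, P. Bickel, N. El Karoui, and B. Yu, "Optimal M-estimation in high-dimensional regression," *Proc. Natl. Acad. Sci. USA*, 2013.

[13] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[14] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," *IEEE J. Sel. Topics Signal Process.*, 2018.

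[15] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, 2019.
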